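# A Convex Loss Probability Model with Uniform Accuracy for Finite Buffers with Gaussian Traffic

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to a universal constant factor, the loss probability of a discrete-time finite buffer whose input is stationary and Gaussian, with an autocovariance that is non-increasing and tends to zero. The estimate is an explicit series. One constant serves for every such autocovariance, every buffer size and every service rate, and no limit is taken. From the series we build an equally accurate model that is jointly convex in service rate and buffer size. Convex rate allocation thereby acquires guarantees for the true queue. We also show that the Kim–Shroff formula can err by unbounded factors in both directions. The universal constant is not evaluated numerically.**

***Keywords*: Loss probability, finite buffers, Gaussian traffic, convex optimization.**

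## I. Introduction

To allocate service rates, one needs a loss probability model that is accurate and easy to optimize. Ghamkhari and Mohsenian-Rad [1] obtained a convex model by splicing an overload approximation to the formula of Kim and Shroff [2], which derives from the maximum variance approximation [3]. The true loss probability is also convex [4], but it has no usable closed form. This leaves a basic question. Can an explicit convex function, built from the mean and the autocovariance, follow the true loss probability over the whole operating range?

The known results concern limiting regimes or other quantities. For a class of Gaussian inputs, the logarithmic error of the formula in [2] is $O(\log L)$ as the buffer size $L$ grows and everything else stays fixed. Likhanov and Mazumdar [5] found exact loss asymptotics as the number of sources grows. For infinite buffers, there are exact tail asymptotics [6]–[8] and non-asymptotic bounds on the mean content under fractional Brownian input [9]. A recent survey is [10]. An optimizer, however, may visit any regime, and we know of no earlier estimate of the loss that is accurate uniformly across them.

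We answer the question, up to a universal factor, for Gaussian traffic whose autocovariance is non-increasing and tends to zero. The ideas of counting exceedances in clusters and controlling pairs of them go back to Pickands [11], see also [12]. Our contribution is a cluster weight that is correct at all time scales at once, with estimates that are uniform in the autocovariance.

## II. Service Rate Allocation Problems

### A. Buffer and Traffic

We use the model of [2]. In slot $k$, the amount $\lambda+\xi_k$ arrives, where $\lambda>0$ and $(\xi_k)$ is a centered stationary Gaussian sequence. Throughout, except in Case 3 of Section IV, its autocovariance satisfies

$$\sigma^2=\rho(0)\ge\rho(1)\ge\cdots,\qquad \rho(l)\to0,\qquad\sigma>0.\tag{1}$$

This covers independent arrivals, positively correlated AR(1) traffic, fractional Gaussian noise with Hurst parameter $1/2\le H<1$, and independent sums of these.

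Let $\mu$ be the service rate, $c=\mu-\lambda$ the spare capacity, and $L\ge0$ the buffer size. The buffer content obeys

$$Q_k=\min\{L,(Q_{k-1}+\xi_k-c)^+\},$$

and the amount $(Q_{k-1}+\xi_k-c-L)^+$ is lost. Let $\ell(c)$ be the long-run expected loss per slot. The true loss probability is $q(\mu)=\ell(c)/\lambda$.

### B. Two Allocation Problems

The first problem, from [1], is to maximize the profit of several queues over a period of length $T$:

$$\underset{\mu_i\ge0}{\textbf{Maximize}}\;\sum_i R_i\big(T\lambda_i(1-q_i(\mu_i))\big)-\sum_i\Phi_i(\mu_i).\tag{2}$$

The revenues $R_i:\mathbb R\to[-\infty,\infty)$ are concave, the costs $\Phi_i$ are convex, and both are non-decreasing.

In the second problem, queue $i$ faces finitely many traffic scenarios $j$, some of which may overload it. Given weights $\beta_{ij}\ge0$ and a compact convex set $\mathcal M$ of rate vectors, the task is

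$$\underset{\mu\in\mathcal M}{\textbf{Minimize}}\;\sum_{i,j}\beta_{ij}\,q_{ij}(\mu_i).\tag{3}$$

## III. Loss Probability Model

Let $Z$ be standard normal and let $\psi(u)=E(Z-u)^+$. We write $X\lesssim Y$ or $X=O(Y)$ if $X$ is at most an absolute constant times $Y$, and $X\asymp Y$ if this holds in both directions.

First, let $c\ge0$. For $n\ge1$, define

$$v_n=n\sigma^2+2\sum_{l=1}^{n-1}(n-l)\rho(l),\qquad w_n=\frac{v_n}{n^2},\qquad u_n=\frac{L+cn}{\sqrt{v_n}},$$

and put $g_n=\sqrt{v_n}\,\psi(u_n)$ and $m=\inf_n u_n^2$. In this notation, the Kim–Shroff formula reads

$$q_I(\mu)=\frac{\sigma}{\lambda}\,e^{c^2/2\sigma^2}\,\psi(c/\sigma)\,e^{-m/2}.\tag{4}$$

The number $g_n$ is the mean amount by which the input of $n$ slots exceeds what can be served or stored. Summing $g_n$ over $n$ counts each burst many times, so we introduce weights. For integers $s\ge0$, let

$$D_n(s)=s\sum_{l=0}^{s-1}\big(\rho(l)-\rho(n)\big)^+.\tag{5}$$

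For $t\ge1$, let $\delta_n(t)$ be the least $s\in\{1,\dots,n\}$ with $t^2D_n(s)>v_n$, and set

$$\kappa_n(t)=\begin{cases}\delta_n(t)^{-2}&\text{if such an $s$ exists},\\ t^2D_n(n)/(n^2v_n)&\text{otherwise.}\end{cases}\tag{6}$$

Informally, each end of a burst of $t$ standard deviations can be moved by about $\delta_n(t)$ slots without producing a different burst. The second line of (6) applies when many time scales belong to a single burst.

**Theorem 1:** Under (1), for all $L\ge0$ and $\mu\ge\lambda$,

$$\lambda\,q(\mu)\asymp G:=\sum_{n\ge1}\kappa_n(z)\,g_n,\qquad z:=\max\{1,\sqrt m\}.\tag{7}$$

The implied constants do not depend on $\rho$, $\lambda$, $\mu$ or $L$.

Appendix A collects preliminary estimates. Appendices B and C prove the upper and lower bounds.

The weights in (7) depend on $\mu$ through $z$. To obtain convexity, we evaluate them at the size of the burst instead. For $b\ge0$, let

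$$F(b)=\sum_{n\ge1}E\Big[(\sqrt{v_n}\,Z-bn-L)^+\,\kappa_n(Z\vee1)\Big].\tag{8}$$

For every $\mu$, including $\mu<\lambda$, our model is

$$\hat q(\mu)=\frac1\lambda\,\min_{b\ge|c|}\Big\{F(b)+\frac{b-c}{2}\Big\}.\tag{9}$$

The minimization joins the underload and overload branches by a line segment, in the spirit of the splice in [1].

**Theorem 2:** Under (1), $\hat q$ is finite and jointly convex in $(\mu,L)$. There is an absolute constant $C$ such that

$$\hat q(\mu)/C\le q(\mu)\le C\,\hat q(\mu)\qquad\text{for all }\mu\ge0,\ L\ge0.\tag{10}$$

These inequalities remain true when the overload term $(1-\mu/\lambda)^+$ is subtracted from both $q$ and $\hat q$.

When losses are rare, the factor $C$ costs only a small fraction of the spare capacity.

**Theorem 3:** There is an absolute constant $C_1$ with the following property. Suppose that (1) holds, $\mu>\lambda$ and $m\ge C_1$. Let $\mu'=\lambda+(1+C_1/m)(\mu-\lambda)$. Then

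$$q(\mu')\le C\,\hat q(\mu')\le q(\mu).$$

Both theorems are proved in Appendix D.

They apply to Section II-B as follows. Replacing $q$ by $\hat q$ in (3) gives a convex program whose solution has a true objective within a factor $C^2$ of the optimum.

Replacing $q$ by $C\hat q$ in (2) gives a convex program that never overstates the profit. Compare its solution with any allocation that has $\mu_i>\lambda_i$ and $m_i\ge C_1$ for all $i$. Evaluating the program at $(\mu_i')$ shows that the true profit of its solution falls short by at most $\sum_i[\Phi_i(\mu_i')-\Phi_i(\mu_i)]$.

## IV. Case Studies

*Case 1: Critical load.* Suppose that $c\ge0$ and $m\le1$, and let $n_0$ be the first index with $u_{n_0}\le1$. Theorem 1 and Step 1 of Appendix C give $\lambda q\asymp\sqrt{w_{n_0}}$. At $\mu=\lambda$, the index $n_0$ is the first $n$ with $v_n\ge L^2$, so $q\to0$ as $L\to\infty$. By contrast, (4) equals $\sigma/(\lambda\sqrt{2\pi})$ there for every $L$.

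*Case 2: Fractional Gaussian noise.* Let $v_n=n^{2H}$ with $1/2<H<1$. In this example, constants may depend on $H$. For $1\le s\le n$ we have $D_s(s)\le D_n(s)\le v_{2s}$, so (16) below gives $D_n(s)\asymp s^{2H}$. Hence $\kappa_n(z)\asymp\min\{1,z^{2/H}/n^2\}$.

Suppose that $m>1$ and that $k=HL/((1-H)c)$ is a positive integer. Then $z=ck^{1-H}/H$. By (23), only indices with $u_n\le4z$ matter. These satisfy $n\asymp k$ and $u_n^2-z^2\asymp z^2(n/k-1)^2$. Therefore

$$\lambda q\asymp\frac{k^H}{z^2}\Big(1+\frac kz\Big)\min\Big\{1,\frac{z^{2/H}}{k^2}\Big\}\,e^{-m/2},\qquad \lambda q_I\asymp\frac{e^{-m/2}}{1+c^2}.$$

If $c$ is fixed and $k\to\infty$, then $q/q_I$ tends to zero like $m^{1/H-2}$. If $c=Hk^{2H-1}$ and $L=(1-H)k^{2H}$, then $q/q_I\asymp k^{2H-1}\to\infty$. Thus (4) errs without bound in both directions for a single traffic model. In particular, it is not an upper bound in general, although it is used as one in [1, Appendix B].

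*Case 3: A condition such as (1) is needed.* Let $\xi_k=\eta_k-\eta_{k-1}$, with independent standard normal $\eta_k$, and let $c=0$. Then $m=L^2/2$. Consider the successive times at which $|\eta_k|>L/2$. Whenever a negative value is followed by a positive value $\eta_k$, at least $\eta_k-L/2$ is lost in between. Hence $\ell\ge\psi(L/2)/2=e^{-m/4+o(m)}$ as $L\to\infty$. For arbitrary autocovariances, even the exponent $m/2$ can therefore be wrong.

## V. Conclusions

For Gaussian traffic that satisfies (1), one explicit convex model follows the true loss probability within a universal factor in underload, at critical load and in overload. It turns the allocation problems of [1] into convex programs with guarantees. Good numerical values for the constants, and extensions to non-Gaussian traffic, remain open.

## Appendix A: Preliminary Estimates

For an interval $I$ of slots, let

$$S_I=\sum_{k\in I}\xi_k,\qquad Y_I=\frac{S_I}{|I|},\qquad Z_I=\frac{S_I}{\sqrt{v_{|I|}}},\qquad\Gamma_I=S_I-c|I|-L.$$

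Norms are $L^2$ norms. We use the following elementary facts for $u\ge0$. The function $e^{u^2/2}\psi(u)$ is decreasing, and

$$\psi(u)\asymp\frac{e^{-u^2/2}}{1+u^2},\qquad E[(Z-u)^+(Z\vee1)^4]\lesssim(u\vee1)^4\psi(u).\tag{11}$$

**Step 1: Loss as a packing of intervals.** We recall a standard representation. If $Q_0=0$, the total loss in slots $1,\dots,T$ is

$$\max\Big\{\sum_j\Gamma_{I_j}:\ I_j\subset\{1,\dots,T\}\text{ disjoint intervals}\Big\}.\tag{12}$$

By conservation of work, the loss during any interval $I$ is at least $\Gamma_I$. Conversely, consider the maximal runs of slots with no unused service. Every loss occurs in such a run, and every run starts with an empty buffer. The interval from the start of a run to its last loss has $\Gamma_I$ equal to the loss in that run. This proves (12). The same argument shows that a different $Q_0$ changes the total loss by at most $L$.

By (12) and superadditivity, $\ell(c)$ exists and is convex in $c$. Tiling by intervals of length $n$ gives $\ell(c)\ge g_n/n$.

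The process $L-Q_k$ is a queue with input $-\xi$ and spare capacity $-c$. Its loss is the unused service of the original queue. Hence

$$\ell(-c)=\ell(c)+c.\tag{13}$$

**Step 2: A doubling property.** Put $p_a=\rho(a-1)-\rho(a)\ge0$ and $A_n=\sum_{a\le n}ap_a$. Then

$$\rho(l)=\sum_{a>|l|}p_a,\qquad D_n(s)=s\sum_{a\le n}p_a\min(a,s),\qquad D_n(n)=nA_n.$$

In particular, $D_n(s)/s$ is non-decreasing in $s$, and $D_n(s)/s^2$ is non-increasing. We claim that

$$A_n\le A_{2n}\lesssim A_n,\qquad D_n(s)\le D_{2n}(s)\lesssim D_n(s).\tag{14}$$

Let $h=\lceil n/2\rceil$ and $X_j=S_{(jh,(j+1)h]}$. The coefficients of $X_0-X_1$ sum to zero, and only lags up to $n$ occur. Its variance is therefore unchanged when $\rho$ is replaced by $(\rho-\rho(n))^+$, which gives $\|X_0-X_1\|^2\le4hA_n$. By monotonicity of $\rho$ and the triangle inequality,

$$2h^2\big(\rho(n)-\rho(2n)\big)\le\|X_0-X_5\|^2\le100\,hA_n.$$

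Thus $\sum_{n<a\le2n}p_a\le100A_n/n$. Since $D_n(s)\ge s\min(1,s/n)A_n$, both parts of (14) follow.

**Step 3: The variance curve.** Counting pairs of slots gives $w_n=\sum_ap_aW_a(n)$, where

$$W_a(n)=\frac{2a-1}{n}-\frac{a(a-1)}{n^2}\quad(a\le n),\qquad W_a(n)=1\quad(a\ge n).\tag{15}$$

Consequently,

$$w_n-w_{n+1}=\frac1{n(n+1)}\sum_{a\le n}p_a\Big[2a-1-\frac{a(a-1)}n-\frac{a(a-1)}{n+1}\Big].$$

The bracket lies in $[0,2a]$, and it is at least $a/2$ when $a\le\lceil n/2\rceil$. Also, $v_n/n$ is non-decreasing because $\rho\ge0$. So $w_n$ decreases to zero, and $w_k\asymp w_n$ whenever $k\asymp n$.

Let $\varepsilon_n=D_n(n)/v_n$. From (14), (15) and the last display,

$$\varepsilon_n\le1,\qquad w_n-w_{n+1}\asymp\frac{A_n}{n^2},\qquad\log\frac{w_n}{w_{n+1}}\asymp\frac{\varepsilon_n}{n},\qquad w_n-\rho(n)\le\frac{2A_n}{n}.\tag{16}$$

**Step 4: The weights.** The weight $\kappa_n(t)$ is at most 1 and is non-decreasing in $t$. Write $\varphi(s)=t^2D_n(s)/v_n$ and $f=\varphi(n)=t^2\varepsilon_n$. For $s\le n$, we have $fs^2/n^2\le\varphi(s)\le fs/n$. So if $f>1$, then $n/f<\delta_n(t)\le1+n/\sqrt f$. In both cases of (6), it follows that

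$$\min\{1,f/n^2\}\lesssim\kappa_n(t)\le(f+f^2)/n^2.\tag{17}$$

We also have

$$\kappa_k(t')\lesssim(t'/t)^4\kappa_n(t)\qquad\text{if }k\asymp n\text{ and }t'\ge t.\tag{18}$$

Indeed, by (14), the function $\varphi'$ associated with $(k,t')$ satisfies $\varphi'\le R\varphi$ for an integer $R\lesssim(t'/t)^2$. If $f\le1$, then (18) follows from the upper bound in (17). Now let $f>1$. If $\delta_k(t')$ does not exist, then $\kappa_k(t')\le k^{-2}\lesssim\kappa_n(t)$. If it exists, then $\varphi(R\delta_k(t'))>1$, and so $\delta_n(t)\le R\delta_k(t')$. This proves (18).

For $t\ge1$, let $B_t(k)=\{n\ge k:w_n\ge e^{-1/t^2}w_k\}$. The numbers $t^2\log(w_n/w_{n+1})$ sum to more than 1 over this set. Hence (16) and (17) give $\sum_{n\in B_t(k)}n\kappa_n(t)\gtrsim1$. Since $u_n=(c+L/n)/\sqrt{w_n}$, we obtain for $c\ge0$

$$\sqrt{w_k}\lesssim\sum_{n\in B_t(k)}\kappa_n(t)\sqrt{v_n},\qquad u_n\le(1+t^{-2})u_k\ \text{ on }B_t(k).\tag{19}$$

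**Step 5: The relevant time scales.** Let $c\ge0$. Then $u_n\to\infty$ if $c>0$, and $u_n\to0$ if $c=0$. So there is a first index $n_0$ with $u_{n_0}\le z$. Put

$$\omega=\sqrt{w_{n_0}},\qquad\mathcal N=\{n:u_n\le4z\},\qquad G_0=\sum_{n\in\mathcal N}\kappa_n(z)g_n.$$

Applying (19) with $t=z$ and $k=n_0$ gives

$$\omega\,\psi(z)\lesssim G_0.\tag{20}$$

Next, we show that for every $n$,

$$\sqrt{w_n}\le6\omega\max\{1,u_n/z\}.\tag{21}$$

We may assume that $w_n\ge4\omega^2$. Let $k$ be the last index with $w_k\ge4\omega^2$. Then $n\le k<n_0$ and $w_k\le2w_{k+1}<8\omega^2$. Since $u_k>z$ and $c\le z\omega\le z\sqrt{w_k}/2$, we have $L/\sqrt{v_k}>z/2$. Using $v_n/n\le v_k/k$, we get

$$u_n\ge\frac{L}{\sqrt{v_n}}\ge\frac{L}{\sqrt{v_k}}\sqrt{\frac{w_n}{w_k}}\ge\frac{z\sqrt{w_n}}{6\omega},$$

which is (21).

By (16) and (17), $\kappa_n(t)\sqrt{v_n}\lesssim t^4(\sqrt{w_n}-\sqrt{w_{n+1}})$. By (21), $(u_n\vee1)^4e^{-u_n^2/16}\lesssim\min\{1,\omega^2/w_n\}$. Therefore

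$$\sum_n\kappa_n(u_n\vee1)\sqrt{v_n}\,e^{-u_n^2/16}\lesssim\int_0^\infty\min\{1,\omega^2/x^2\}\,dx=2\omega.\tag{22}$$

Together with (20), this yields

$$\sum_{n\notin\mathcal N}\kappa_n(u_n)\sqrt{v_n}\,e^{-u_n^2/8}\lesssim\omega e^{-z^2}\lesssim e^{-z^2/4}G_0.\tag{23}$$

Since $u_n\vee1\ge z$ for all $n$, it follows that $G\asymp G_0<\infty$.

Finally, let $z>1$. Then $c>0$, and $n_0$ minimizes $u_n$. From $u_{4n_0}\ge u_{n_0}$ and $v_{4n_0}\ge4v_{n_0}$, we get $L\le2cn_0$. Hence $z\omega=c+L/n_0\le3c$. With (21), this gives

$$\frac{c}{4z}\le\sqrt{w_n}\le\frac{72c}{z}\qquad(n\in\mathcal N,\ z>1).\tag{24}$$

In particular, $\mathcal N$ is finite in this case.

## Appendix B: Proof of Theorem 1, Upper Bound

We use two classical facts about finite centered Gaussian families.

- **Entropy bound** [13, Theorems 1.3.3 and 2.1.1]. Suppose that, for each $x\in(0,1]$, the family is covered by $O(x^{-4})$ balls of radius $xr$, and that its diameter is $O(r)$. Then $E\max_{i,j}|X_i-X_j|^2=O(r^2)$.
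- **Concentration** [14]. If all variances are at most 1 and $M$ is the maximum, then $M-EM$ is distributed as a Brownian motion at a stopping time bounded by 1.

By Jensen's inequality, the second fact implies

$$E(M-u)^+\le\psi(u-EM).\tag{25}$$

**Step 1: Nearby intervals.** Let $I$ and $J$ have lengths in $[N,2N]$, with corresponding endpoints at most $s$ apart, where $1\le s\le2N$. We claim that

$$\|Y_I-Y_J\|^2\lesssim D_N(s)/N^2,\qquad\|Z_I-Z_J\|^2\lesssim D_N(s)/v_N.\tag{26}$$

Write $Y_I-Y_J=\sum y_i\xi_i$. The coefficients sum to zero and lie in a window of $4N$ slots, so we may replace $\rho$ by $\tilde\rho=(\rho-\rho(4N))^+$. We have $|y_i|\le1/N$ on $I\triangle J$, which has at most $2s$ slots, and $|y_i|\le2s/N^2$ elsewhere. Hence $\sum|y_i|\lesssim s/N$. Moreover, for every $i$,

$$\sum_j|y_j|\,\tilde\rho(i-j)\lesssim\frac{D_{4N}(s)}{sN}+\frac{sA_{4N}}{N^2}\lesssim\frac{D_N(s)}{sN}.$$

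This proves the first bound. The second follows from $\|Z_I-Z_J\|\le2\|Y_I-Y_J\|/\|Y_I\|$.

For $s'\le s$, we have $D_N(s')\le(s'/s)D_N(s)$. Since an interval has two endpoints, the entropy bound applies to any family whose members pairwise satisfy the hypotheses of (26). For such a family, (26) also holds for $E\max|Y_I-Y_J|^2$ and $E\max|Z_I-Z_J|^2$.

**Step 2: Reduction.** Let $\zeta=Kz$, where $K$ is a large absolute constant. The constants in the terms $O(\zeta^{-1})$ and $O(\zeta^{-2})$ below do not depend on $K$. Define

$$\tilde\psi(u)=\psi\Big(u-\frac{u+z}{4z^2}\Big).$$

We fix $K$ so large that, for those constants,

$$u_n\le\big(1+O(\zeta^{-2})\big)u\quad\Longrightarrow\quad\psi\big(u-O(\zeta^{-1})\big)\le\tilde\psi(u_n).\tag{27}$$

By (11), $\tilde\psi(u)\lesssim\psi(u)$ for $0\le u\le4z$, and $\tilde\psi(u)\lesssim e^{-u^2/8}$ for $u>4z$. Thus (18) and (23) give

$$\tilde G:=\sum_n\kappa_n(\zeta)\sqrt{v_n}\,\tilde\psi(u_n)\lesssim G.$$

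It remains to show that $\ell\lesssim\tilde G$. Sort the intervals of an optimal family in (12) into length classes $[N,2N)$, where $N$ is a power of two. Call $N$ *rough* if $\zeta^2\varepsilon_N>1$, and *calm* otherwise.

**Step 3: Rough classes.** Let $d$ be the largest integer in $[0,N/2]$ with $\zeta^2D_N(d)\le v_N$. Then $\delta_N(\zeta)\le2(d+1)$, so $(d+1)^{-2}\le4\kappa_N(\zeta)$.

Divide the possible first slots, and the lengths in $[N,2N)$, into ranges of $d+1$ consecutive integers. The last range may be shorter. A *cell* consists of the intervals belonging to one pair of ranges. These intervals intersect pairwise, so the optimal family contains at most one of them.

By Step 1, $E\max Z_I=O(\zeta^{-1})$ over a cell. Let $k$ minimize $u_k$ over its length range. By (25), the expected contribution of the cell is at most

$$\sqrt{v_{2N}}\;\psi\big(u_k-O(\zeta^{-1})\big).\tag{28}$$

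We now show that many lengths near $k$ have almost as small a value of $u_n$. For $0\le s\le d$, take $I=(0,k]$ and $J=(s,k+s]$. Since $S_I+S_J=S_{I\cup J}+S_{I\cap J}$, (26) gives

$$\sqrt{v_{k+s}}+\sqrt{v_{k-s}}\ge\sqrt{v_k}\,\sqrt{4-\|Z_I-Z_J\|^2}\ge2\sqrt{v_k}\,\big(1-O(\zeta^{-2})\big).$$

The numerators of $u_{k+s}$ and $u_{k-s}$ sum to $2(L+ck)$. So one of $n=k\pm s$ satisfies $u_n\le(1+O(\zeta^{-2}))u_k$. This produces $d+1$ distinct such indices.

Each length range has $O(1/(d+1))$ cells per slot. By (27) and (28), its expected contribution per slot is at most a constant times

$$\frac{\sqrt{v_{2N}}}{(d+1)^2}\sum_{|n-k|\le d}\tilde\psi(u_n)\lesssim\sum_{|n-k|\le d}\kappa_n(\zeta)\sqrt{v_n}\,\tilde\psi(u_n).$$

Here we used (18) and $N/2\le n<3N$. Each $n$ occurs for boundedly many classes and ranges. The rough classes therefore contribute $O(\tilde G)$.

**Step 4: Calm classes.** Group the calm $N$ by the value of $j=\lfloor\zeta^2\log w_N\rfloor$. Each group is finite. Let $N_1$ and $N_2$ be its smallest and largest members, and put $k=2N_2$. By (16) and calmness of $N_2$, we have $\log(w_{N_1}/w_k)=O(\zeta^{-2})$.

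Spread each $\Gamma_I$ evenly over the slots of $I$. Because the intervals are disjoint, the expected contribution of the group per slot is at most

$$E(M-c-L/k)^+,\qquad M=\max\{Y_I:1\in I,\ N_1\le|I|<k\}.$$

To estimate $EM$, consider all powers of two $N\in[N_1,N_2]$, whether calm or not. Put $Y_N=Y_{(0,N]}$ and

$$\Omega_N=\max\{|Y_I-Y_N|:1\in I,\ N\le|I|<2N\}.$$

Step 1 and (16) give $E\Omega_N^2\lesssim A_N/N\lesssim w_N-w_{2N}$. Summing over $N$ shows that $E\max_N\Omega_N\lesssim(w_{N_1}-w_k)^{1/2}$.

For powers of two $N<N'$, we have $\mathrm{Cov}(Y_N,Y_{N'})\ge\rho(N')$. So (14) and (16) give

$$\|Y_N-Y_{N'}\|^2\le w_N-w_{N'}+4A_{N'}/N'\lesssim w_N-w_{N'}.$$

The entropy bound now yields $E\max_NY_N\lesssim(w_{N_1}-w_k)^{1/2}$. Altogether, $EM=\sqrt{w_{N_1}}\,O(\zeta^{-1})$.

Let $u=(c+L/k)/\sqrt{w_{N_1}}$, so that $u_k\le(1+O(\zeta^{-2}))u$. By (25), (19) and (27), the group contributes at most

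$$\sqrt{w_{N_1}}\,\psi\big(u-O(\zeta^{-1})\big)\lesssim\sum_{n\in B_\zeta(k)}\kappa_n(\zeta)\sqrt{v_n}\,\tilde\psi(u_n).$$

Every $n$ in this sum has $|\zeta^2\log w_n-j|=O(1)$, so it occurs for boundedly many groups. The calm classes therefore also contribute $O(\tilde G)$. ■

## Appendix C: Proof of Theorem 1, Lower Bound

**Step 1: The case $z=1$.** By (22), $G\lesssim\omega$. Also, $\ell\ge g_{n_0}/n_0\ge\omega\psi(1)$. This settles the case.

From now on, let $z>1$ and write $\kappa_n=\kappa_n(z)$. Then $u_k\ge z$ for every $k$. If $V$ is centered Gaussian with variance at most $(1-\gamma)v_k$, where $0\le\gamma\le1$, monotonicity of $e^{u^2/2}\psi(u)$ gives

$$E(V-ck-L)^+\le g_k\,e^{-\gamma z^2/2}.\tag{29}$$

**Step 2: Random selection.** Choose the parity class $\mathcal N'\subset\mathcal N$ that carries at least half of $G_0$. Call an interval *admissible* if its first slot is even and its length is in $\mathcal N'$. Keep each admissible $I$ with probability $\eta\kappa_{|I|}$, independently of the other intervals and of the input. Here $\eta\in(0,1)$ will be chosen later.

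In every intersecting pair of kept intervals, mark one with the smaller value of $\Gamma^+$. The unmarked intervals are disjoint. Inserting those with $\Gamma_I>0$ into (12) and letting $T\to\infty$, we obtain

$$\ell\ge\frac{\eta G_0}{4}-\eta^2P,\qquad P=\sum_{n\in\mathcal N'}\kappa_n\sum_J\kappa_{|J|}\,E\min\{\Gamma_I^+,\Gamma_J^+\}.\tag{30}$$

Here $I$ is a fixed admissible interval of length $n$. The inner sum runs over admissible $J\ne I$ that meet $I$ and have length $n'\ge n$. We show that $P\lesssim G$.

**Step 3: Pairs with $n'<8n$.** Put $k=(n+n')/2$, which is an integer. From left to right, the coefficients of $S_I+S_J$ consist of $s_1$ ones, a block of twos, and $s_2$ ones. Both $s_1$ and $s_2$ are even. With $s=\max(s_1,s_2)$, we claim that

$$\mathrm{Var}(S_I+S_J)\le4v_k-D_n(s)/2.\tag{31}$$

By reflection, assume that $s=s_1$. At least $n$ positive coefficients follow the initial ones. Suppose that these ones currently occupy positions $1,\dots,t$, and move one unit from position 1 to position $t$. In the resulting change of variance, the contributions of positions $2,\dots,t-1$ cancel by symmetry. All other contributions are non-negative by (1). So the variance increases by at least

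$$2\sum_{l=0}^{n-1}\big(\rho(l)-\rho(l+t-1)\big)\ge2\sum_{a\le n}p_a\min(a,t-1)\ge\frac{2(t-1)}{s^2}D_n(s).$$

The move leaves $t-2$ initial ones. Repeating it for $t=s,s-2,\dots,2$ gains at least $D_n(s)/2$ in total. The corresponding moves at the right end do not decrease the variance. We finish with $k$ consecutive twos, whose variance is $4v_k$. This proves (31).

Now $\min\{\Gamma_I^+,\Gamma_J^+\}\le((S_I+S_J)/2-ck-L)^+$. For given $k$ and $s$, there are $O(s)$ pairs in (30), and $s\le2k$. By (14), (18), (29) and (31), these pairs contribute at most a constant times

$$\sum_k\kappa_k^2\,g_k\sum_{s=1}^{2k}s\exp\big(-\gamma_0z^2D_k(s)/v_k\big),$$

where $\gamma_0>0$ is absolute.

If $\delta=\delta_k(z)$ exists, then $z^2D_k(s)/v_k\ge s/\delta$ for $s\ge\delta$. The inner sum is then $O(\delta^2)=O(1/\kappa_k)$. Otherwise, it is $O(k^2)$ and $\kappa_k\le k^{-2}$. In either case, the total is $O(G)$.

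**Step 4: Pairs with $n'\ge8n$.** Choose $\theta\in[3/7,1/2]$ such that $\theta/n+(1-\theta)/n'=1/(2n)$, and let $V=\theta Y_I+(1-\theta)Y_J$. Both $\mathrm{Cov}(Y_I,Y_J)$ and $w_{n'}$ are at most

$$\bar w=\sum_ap_a\min\{1,(2a-1)/n'\}.$$

We have $\theta w_n+(1-\theta)\bar w\le w_{2n}$. To see this, compare the coefficients of $p_a$, using (15).

- For $a\le n$, the left coefficient is $(2a-1)/(2n)-\theta a(a-1)/n^2$, which is at most $W_a(2n)$.
- For $n<a\le2n$, it is at most $\theta+(1-\theta)/2\le3/4\le W_a(2n)$.
- For $a>2n$, it is at most $1=W_a(2n)$.

It follows that

$$\begin{aligned}w_{2n}-\mathrm{Var}\,V&\ge\theta(1-\theta)w_n+(1-\theta)(1-2\theta)\bar w-(1-\theta)^2w_{n'}\\&\ge\theta(1-\theta)(w_n-w_{n'}).\end{aligned}$$

Note that $V-c-L/(2n)=\theta\Gamma_I/n+(1-\theta)\Gamma_J/n'$. Hence

$$\min\{\Gamma_I^+,\Gamma_J^+\}\lesssim(2nV-2nc-L)^+.$$

Put $x_{n'}=z^2(w_n-w_{n'})/w_n$. Since $\theta(1-\theta)\ge1/5$, (29) with $k=2n$ yields

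$$E\min\{\Gamma_I^+,\Gamma_J^+\}\lesssim g_{2n}\,e^{-x_{n'}/10}.$$

By (24), $w_{n'}\asymp w_n$. So (14) and (16) give

$$z^2\varepsilon_{n'}\lesssim x_{n'},\qquad z^2\varepsilon_{n'}/n'\lesssim x_{n'}-x_{n'-1}.$$

By (17), therefore, $n'\kappa_{n'}\lesssim(1+x_{n'})(x_{n'}-x_{n'-1})$. At most $2n'$ intervals of length $n'$ meet $I$. Thus these pairs contribute to the inner sum in (30) at most a constant times

$$g_{2n}\sum_{n'\ge8n}(x_{n'}-x_{n'-1})\,e^{-x_{n'}/20}\le20\,g_{2n}.$$

Finally, $\sum_n\kappa_ng_{2n}\lesssim\sum_n\kappa_{2n}g_{2n}\le G$ by (18).

**Step 5: Conclusion.** Steps 3 and 4 give $P\lesssim G\asymp G_0$. Choosing $\eta$ to be a small absolute constant in (30) gives $\ell\gtrsim G$. ■

## Appendix D: Proofs of Theorems 2 and 3

**Step 1: Comparison of $F$ with $\ell$.** Let $c\ge0$. By (11), (18) and monotonicity of $\kappa_n$, the $n$th term of $F(c)$ is comparable to $\kappa_n(u_n\vee1)g_n$. This is at least $\kappa_n(z)g_n$ for every $n$, and at most a constant times $\kappa_n(z)g_n$ for $n\in\mathcal N$. The remaining terms are controlled by (23). Hence

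$$F(c)\asymp G\asymp\ell(c).\tag{32}$$

In particular, $F$ is finite. It is continuous by dominated convergence, so the minimum in (9) is attained.

**Step 2: Theorem 2.** Each term of (8) is jointly convex in $(b,L)$, because its weight depends on neither variable. Minimization over $b$ under the convex constraint $b\ge|c|$ preserves joint convexity.

By (13), the function $\ell(c)+c/2$ is even. It is also convex, so it is non-decreasing for $c\ge0$. For $b\ge c\ge0$, we therefore have

$$\ell(c)\le\ell(b)+(b-c)/2\lesssim F(b)+(b-c)/2.$$

Thus $q\lesssim\hat q$. Taking $b=c$ in (9) and using (32) gives $\hat q\lesssim q$.

For $c<0$, both $\lambda q$ and $\lambda\hat q$ equal $|c|$ plus their values at spare capacity $|c|$. This proves (10), as well as its version with the overload term subtracted. ■

**Step 3: Theorem 3.** Take $C_1>1$, so that $z^2=m>1$. Let $u_n'$ correspond to $c'=(1+C_1/m)c$. For $n\in\mathcal N$, we have $u_n'\le8z$, and (24) gives

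$$u_n'^2-u_n^2\ge2z\cdot\frac{C_1}{m}\cdot\frac{c}{\sqrt{w_n}}\ge\frac{C_1}{36}.$$

The terms of $F(c')$ with $n\in\mathcal N$ therefore sum to $O(e^{-C_1/72}G_0)$. The other terms are no larger than at $c$, so by (23) they sum to $O(e^{-m/4}G_0)$. Since $m\ge C_1$,

$$\lambda\hat q(\mu')\le F(c')\lesssim e^{-C_1/72}\,\ell(c),$$

with an implied constant that does not depend on $C_1$. A sufficiently large $C_1$ gives $C\hat q(\mu')\le q(\mu)$. The other inequality is part of (10). ■
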